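\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{\textbf{A Carnot group has subanalytic spheres if and only if it has
the measure contraction property}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $G$ be a simply connected nilpotent Lie group. We study strongly
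accessible systems $\dot x=f_0(x)+\sum u_if_i(x)$ on $G$, with cost
$\frac12\int_0^T|u|^2$, where $f_1,\dots,f_m$ are left-invariant and the flow
of $f_0$ consists of unipotent automorphisms. We prove that the value function
$S(T,x)$ is globally subanalytic if and only if the minimizers have the measure
contraction property. Both properties hold as soon as $S$ is definable in a
polynomially bounded o-minimal expansion of $\R_{\rm an}$, and they exclude
strictly abnormal minimizers. In particular, a sub-Riemannian Carnot group of
any rank and step has subanalytic spheres if and only if it satisfies
$\mathrm{MCP}(0,N)$ for some $N$.
\end{abstract}

\paragraph{Key words:} optimal control, value function, subanalyticity,
abnormal minimizers, measure contraction property, Carnot groups.

\section{Introduction}
Let $G$ be a simply connected nilpotent Lie group of dimension $n$. We identify
it with its Lie algebra $\n$, so that the unit is $0$ and the Haar measure is
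the Lebesgue measure $\vol$. Let $D$ be a nilpotent derivation of $\n$, and let
$X_1,\dots,X_m\in\n$ be such that the vectors $D^jX_i$, $j\geq0$, generate $\n$.
Consider the \emph{affine control system}
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x(0)=0,
\end{equation}
where $f_0(x)=-Dx$ and $f_i$ is the left-invariant field defined by $X_i$. We
write $x_u$ for the trajectory of $u\in L^2([0,T],\R^m)$, $\|u\|$ for the $L^2$
norm, and $\Acc(T)$ for the set of end-points at time $T$. The \emph{value
function} is
$$S(T,x)=\inf\{\tfrac12\|u\|^2 \;:\; x_u(T)=x\}.$$
The main example is a \emph{Carnot group}: $\n$ is stratified, $D=0$, and the
$X_i$ form an orthonormal basis of the first layer. Then $S(T,x)=d(0,x)^2/2T$,
where $d$ is the sub-Riemannian distance.

We ask when $S$ is \emph{subanalytic}. Agrachev \cite{A} proved that small
sub-Riemannian spheres are subanalytic in the absence of abnormal minimizers,
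and Tr\'elat \cite{T} obtained the corresponding theorem for affine systems.
Weaker sufficient conditions are given in \cite{A,AS,AG}. These results rest on
a bound for the Lagrange multipliers. In the other direction, the flat Martinet
sphere is not subanalytic \cite{ABCK}, and exponential terms appear in the
examples computed in \cite{BT,T}.

A second question has had a parallel history. We say that (\ref{sys}) has the
\emph{measure contraction property} if there is an $N$ with the following
property:
\begin{quote}
For each $T>0$ and each compact $A\subset\Acc(T)$, some Borel measure $\mu$
carried by the minimizing controls has image $\vol|_A$ under $u\mapsto x_u(T)$,
and image at most $(T/t)^N\vol$ under $u\mapsto x_u(t)$, for $0<t\leq T$.
\end{quote}
For a Carnot group this is the synthetic Ricci bound $\mathrm{MCP}(0,N)$ of
\cite{O}. It holds in Heisenberg groups \cite{Ju}, in ideal Carnot groups
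\cite{R}, and whenever $d$ is locally Lipschitz off the diagonal \cite{BaR}.
Borza and Rizzi \cite{BR} showed that it fails in the Engel group. They observed
that it holds or fails together with subanalyticity in the known examples, and
pointed out that no direct link was known \cite[\S1.9]{BR}.

We prove that the two questions are the same. For the systems (\ref{sys}), $S$
is globally subanalytic if and only if the measure contraction property holds
(Theorem \ref{main}, and Corollary \ref{carnot} for Carnot groups). Nothing is
assumed on the rank, the step or the abnormal trajectories. The theorem also
gives, for these systems, a converse to the results of \cite{A,T}: if $S$ is
globally subanalytic, then no minimizer is strictly abnormal. If it is not, then
every o-minimal expansion of $\R_{\rm an}$ which defines $S$ also defines the
exponential function. The group structure is used throughout, and we make no
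claim for general analytic systems.

The multipliers may be unbounded even when $S$ is subanalytic (Example
\ref{nonlip}), so the classical argument has to be replaced. Our reasoning is
the following. Given a family of minimizers, we subtract a well chosen family of
normal controls and magnify the difference. In the limit we get a minimizer of a
new system, on a contraction of the group. Either of our two hypotheses forces
every such limit system to be \emph{controllable} (Theorem \ref{control}). This
implies that the limit minimizer is normal (Theorem \ref{normal}), so the
operation can be repeated. The rank of the end-point mapping increases at each
step, and the process stops. It shows that all minimizers, once normalized, lie
in finitely many compact analytic families. Even for a Carnot group, the limit
systems have a drift.

Several tools are borrowed. Bases are selected by maximal determinants as in
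\cite{NSW}. Lemma \ref{division} is a form of the finiteness lemma of \cite{DD},
which is also used in \cite{BaR}. Section 4 uses the extension technique of
\cite{JK}. Section 5 adapts a regularity theorem of Sussmann \cite{Su} and the
method of cutting and correcting of \cite{LM,HL}. The passage from a Laplacian
bound to measure contraction follows \cite{R,BaR}.

Section 2 fixes the definitions, and section 3 constructs the limit systems.
Their controllability is proved in section 4. Section 5 deals with minimizers.
Section 6 contains the main theorem and its application to Carnot groups.

\section{Preliminaries}
\subsection{Subanalytic and definable sets}
We refer to \cite{DM}. The \emph{globally subanalytic} sets are those definable
in the o-minimal structure $\R_{\rm an}$; they include the compact subanalytic
sets. An o-minimal structure is \emph{polynomially bounded} if each definable
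function of one variable is $O(t^N)$ at infinity for some $N$. Otherwise it
defines $\exp$ \cite{Mi}. Below, \emph{definable} refers to a fixed polynomially
bounded o-minimal expansion of $\R_{\rm an}$. We use three facts.
\begin{itemize}
\item A definable function on an open set is $C^1$ on a dense open subset. A
globally subanalytic one is analytic on an open subset of full measure.
\item In a definable family of functions of one variable, the number of
intervals of monotonicity is bounded.
\item A Hausdorff limit of compact fibres of a definable set is definable
\cite{MS,LS}. Adding a point at infinity, the same holds for Kuratowski limits
of arbitrary fibres.
\end{itemize}

\subsection{Tame families}
Our families are indexed by a set equipped with an ultrafilter. Limits are taken
along it, so bounded families in $\R^q$ converge. Statements about the index $k$
are meant for \emph{almost all} $k$, that is, on a set of the ultrafilter.

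\begin{defi}
A family of maps $F_k$ on a compact interval $J$ is \emph{tame} if
$F_k(t)=F(t,a_k)$, where $a_k\to a$ in some $\R^q$ and $F$ is analytic near
$J\times\{a\}$.
\end{defi}

A tame family converges with all its derivatives. Tameness is preserved by sums,
products, multiplication by bounded constants and integration.

\begin{lem}\label{division}
Let $F_k:[0,1]\to\R^d$ be tame. There are $\nu$, $C$ and tame scalar families
$\varphi_{j,k}$ such that
$F_k=\sum_{j\leq\nu}\varphi_{j,k}F_k^{(j)}(0)$ and, for every linear form $\xi$,
$$\max_{j\leq\nu}|\xi F_k^{(j)}(0)|+\sup|\xi F_k|\leq C\|\xi F_k\|.$$
\end{lem}

\begin{proof}
Let $(\mathcal O,\mathfrak m)$ be the ring of analytic germs at $a$. The germs
$F^j=\partial_t^jF(0,\cdot)$ generate a submodule $M$ of $\mathcal O^d$, and
finitely many of them, $F^0,\dots,F^\nu$, suffice. For each $l$, the class of
$F(t,\cdot)$ in the finite-dimensional space
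$\mathcal O^d/(M+\mathfrak m^l\mathcal O^d)$ is analytic in $t$ and flat at $0$,
hence zero. By Krull's theorem, near each point $(t,a)$ the map $F$ is an
analytic combination of $F^0,\dots,F^\nu$. Cartan's Theorem B gives such a
combination near the convex set $[0,1]\times\{a\}$.

Now choose $\xi_k$ minimizing $\|\xi F_k\|$ under the constraint
$\max_{j\leq\nu}|\xi F_k^{(j)}(0)|=1$. By the first part, $\xi_kF_k$ is tame.
Its limit has a nonzero jet at $0$, hence a nonzero norm. The inequality
follows.
\end{proof}

\subsection{Extended systems and extremals}
We absorb the drift in a dependence on time, and the cost in a central
coordinate.

\begin{defi}
An \emph{extended system} $\Sigma=(\g,Z,B)$ consists of a nilpotent Lie algebra
$\g$ of dimension $n+1$, a central vector $Z\neq0$, and an analytic map
$B:[0,1]\to L(\R^m,\g)$ such that the vectors $B(t)y$ generate $\g/\R Z$.
\end{defi}

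We view $\g$ as a group, write $\g^j$ for its lower central series, and denote
classes modulo $Z$ by a bar. For $v\in L^2([0,1],\R^m)$, let $g_v$ solve
$g^{-1}\dot g=Bv$, $g(0)=0$. The \emph{end-point mapping} is
$E(v)=g_v(1)+\frac12\|v\|^2Z$. Thus
\begin{equation}\label{exp}
E(v)=\int Bv+\frac12\|v\|^2Z+\frac12\iint_{s<t}[B(s)v(s),B(t)v(t)]+\cdots,
\end{equation}
where the dots are finitely many iterated integrals of order at least 3, with
values in $\g^3$. Controls on a subinterval are extended by zero. If the support
of $v$ precedes that of $w$, then $E(v+w)=E(v)E(w)$.

Write $x\preceq x'$ if $x'-x\in\R_+Z$. A control $v$ is \emph{minimizing} if
$E(w)\preceq E(v)$ implies $E(w)=E(v)$. A control on $J$ is \emph{regular} if
$d\bar E(v)$ maps $L^2(J)$ onto $\g/\R Z$. The system is \emph{coercive} if for
each $R$ there is a $\rho(R)$ such that
\begin{equation}\label{coer}
E(v)\preceq x,\quad |x|\leq R\quad\Longrightarrow\quad\|v\|\leq\rho(R).
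\end{equation}
By weak compactness, every accessible point of $\g/\R Z$ is then reached by a
minimizer.

\begin{ex}\label{basic}
For $T,\eta>0$, let $\Sigma_{T,\eta}$ be given by $\g=\n\oplus\R Z$ and
$B(s)y=\eta\sqrt T\exp(TsD)\sum y_iX_i$. Set $\theta_t=\exp(-tD)$. If
$u(t)=\eta T^{-1/2}v(t/T)$, then $x_u(t)=\theta_t\bar g_v(t/T)$ and
$\|u\|=\eta\|v\|$. So $\Sigma_{T,\eta}$ is the problem (\ref{sys}) on $[0,T]$.
\end{ex}

\paragraph{Recentring.} For a control $u$, set
$B^u(t)y=\Ad_{g_u(t)}B(t)y+\langle u(t),y\rangle Z$. The corresponding end-point
mapping satisfies
\begin{equation}\label{recentre}
E(u+w)=E^u(w)E(u).
\end{equation}
If $u$ is analytic, $\Sigma^u=(\g,Z,B^u)$ is again an extended system.

\paragraph{Rescaling.} For $J=[a,a+\tau]$ and $\eta>0$, set
$\Sigma^{J,\eta}=(\g,\ \eta^2Z,\ s\mapsto\eta\sqrt\tau B(a+\tau s))$. A control
$w$ of this system has the same end-point as the control
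$\eta\tau^{-1/2}w((t-a)/\tau)$ of $\Sigma$, whose norm is $\eta\|w\|$.

\paragraph{Normal controls.} A control $u$ is \emph{normal on $J$}, with
covector $p\in\g^*$, if $p(Z)=1$ and $pB^u=0$ on $J$. This means that
$\langle u(t),y\rangle=-p(\Ad_{g_u(t)}B(t)y)$. So $g_u$ solves an analytic
differential equation, and $u$ is analytic on $J$. In Example \ref{basic} this
is the usual notion. A minimizer which is not normal is \emph{strictly
abnormal}.

\begin{rem}\label{unique}
Suppose $S(T,\cdot)$ is finite near $x$ and differentiable at $x$. A minimizer
ending at $x$ minimizes $\frac12\|u\|^2-S(T,x_u(T))$. Hence it is the normal
control whose final adjoint vector is $d_xS(T,x)$. In particular it is unique.
\end{rem}

\section{Limits of systems}
\subsection{Admissible families}
In a family $(\Sigma_k)$, each $\g_k$ is identified with $\R^{n+1}$ through a
basis whose last vector is $Z$. The family is \emph{tame} if the structure
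constants are bounded and $(B_k)$ is tame. It is \emph{equi-coercive} if, for
each $R$, (\ref{coer}) holds for almost all $k$ with the same $\rho(R)$. It
\emph{converges} to an extended system $\Sigma$ if it is equi-coercive, the
structure constants converge, and $B_k\to B$ uniformly.

In this case $\Sigma$ is coercive, and $E_k\to E$ in $C^1$ on bounded sets. If
$v_k$ is bounded and tends weakly to $v$, then $g_{k,v_k}\to g_v$ uniformly, by
Gronwall's lemma as in \cite[\S3]{T}.

\begin{defi}
A family $(\Sigma_k)$ is \emph{admissible} if it satisfies one of the following
conditions.
\begin{itemize}
\item[(Def)] The sets
$\mathcal A_k=\{(a,b,x): E_k(v)\preceq x\text{ for some $v$ on }[a,b]\}$ are
fibres of a definable set.
\item[(Vol)] There is a constant $\Gamma$ such that the following holds for all
$k$ and $[a,b]$. Let $Q$ be a compact subset of the open set
$$\{E_k(v)+cZ: v\text{ regular on }[a,b],\ c>0\}.$$
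Then there is a measure of mass $\vol(\bar Q)$, carried by the controls $v$ on
$[a,b]$ with $E_k(v)\in Q-\R_+Z$, whose image under $v\mapsto\bar g_{k,v}(t)$
is at most $\Gamma\vol$ for all $t\in[\frac{a+b}2,b]$.
\end{itemize}
A single system is \emph{admissible} if it is coercive and admissible as a
constant family.
\end{defi}

If $S$ is definable, the systems $\Sigma_{T,\eta}$ satisfy (Def). If (\ref{sys})
has the measure contraction property, they satisfy (Vol) with $\Gamma=2^N$.

\begin{lem}\label{stable}
Admissibility is preserved by changes of bases, by rescalings, and by recentring
a tame family at tame controls. The limit of a convergent admissible family is
admissible.
\end{lem}

\begin{proof}
Changes of bases and rescalings are definable operations, and multiply all
volumes by one factor. For $w$ on $J=[a,b]$, (\ref{recentre}) gives
$$E^u(w)=g_u(a)\,E(u1_J+w)\,E(u1_J)^{-1}g_u(a)^{-1},$$
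and similarly at intermediate times. These translations preserve volume, and
depend analytically on $a$, $b$ and the parameters.

Let $\Sigma_k\to\Sigma$. By equi-coercivity and weak compactness, $\mathcal A$
is the Kuratowski limit of the $\mathcal A_k$. This settles (Def). For (Vol), a
set $Q$ allowed for $\Sigma$ is allowed for almost all $\Sigma_k$, by the
implicit function theorem and compactness. The corresponding measures live in a
fixed ball of $L^2$, which is weakly compact and metrizable, so they have a
limit. It is carried by $\{E(v)\in Q-\R_+Z\}$, since the norm is weakly lower
semicontinuous. The bounds on the images persist, because the weakly continuous
maps $v\mapsto\bar g_{k,v}(t)$ converge uniformly on the ball.
\end{proof}

\subsection{Blowing up}
\begin{defi}
A \emph{model} is an extended system with a covector $p$ such that $p(Z)=1$,
$p(\g^3)=0$ and $p(E(v))\geq\frac14\|v\|^2-C\|v\|$ for some $C$ and all $v$.
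\end{defi}

\begin{prop}\label{blowup}
Let $(\Sigma_k)$ be tame and equi-coercive, and let $p_k$ be bounded covectors
with $p_k(Z)=1$. There is a $\tau_0>0$, depending only on $\rho(1)$ and on
bounds for $p_k$, $B_k$ and the structure constants, with the following
property. Suppose
$$|J_k|\leq\tau_0,\qquad \eta_k>0,\quad\eta_k\to0,\qquad
\|p_kB_k\|_{L^2(J_k)}=O(\eta_k).$$
Then, in suitable new bases, $\Sigma_k^{J_k,\eta_k}$ is tame and converges to a
model, whose covector is $\lim p_k/\eta_k^2$. The new basis vectors are
$O(\eta_k)$ in the old bases.
\end{prop}

\begin{proof}
We omit $k$. Apply Lemma \ref{division} to the columns of $B(a+\tau s)$. Call
\emph{generators} the derivatives at $s=0$, of order at most $\nu$, of the
columns of $\eta\sqrt\tau B(a+\tau s)$. They are $O(\eta)$, and by the lemma $p$
is $O(\eta^2)$ on them. Hence $p(c)=O(\eta^2)$ for every iterated bracket $c$ of
generators, of any length $\geq1$.

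Among these brackets choose $c_1,\dots,c_n$ maximizing
$|\det(\bar c_1,\dots,\bar c_n)|$. The new basis is $(c_1,\dots,c_n,\eta^2Z)$.
By Cramer's rule, each bracket is $c=\sum\alpha_ic_i+\beta\eta^2Z$ with
$|\alpha_i|\leq1$. Applying $p$ gives $\beta=O(1)$. So the generators and the
structure constants are bounded in the new basis, and the new family is tame by
Lemma \ref{division}. In the limit the $c_i$ are still brackets of generators,
so the limit is an extended system. The form $p/\eta^2$ is bounded in the new
basis, and is $O(\eta)$ on triple brackets of basis vectors.

For $w$ on $J$ we have $\|w\|_{L^1}\leq\sqrt\tau\|w\|$. So, if $\tau_0$ is
small, (\ref{exp}) gives
\begin{equation}\label{slack}
p(E(w))\geq\tfrac14\|w\|^2-\|pB\|_{L^2(J)}\|w\|
\qquad\text{when }\|w\|\leq\rho(1).
\end{equation}
Let $E(w)\preceq x$, with $x$ bounded in the new basis. Then $|x|\leq1$ in the
old basis, so (\ref{slack}) applies. As $p(x)=O(\eta^2)$, we get
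$\|w\|=O(\eta)$. This is equi-coercivity of the new family. Finally,
(\ref{slack}) passes to the limit.
\end{proof}

\begin{rem}\label{first}
The same choice of bases makes any family $\Sigma_{T_k,\eta_k}$ tame and
convergent, with no condition on $T_k$ and $\eta_k$. Indeed $B$ is then a
polynomial of bounded degree, and all brackets of its coefficients lie in $\n$.
\end{rem}

\section{Controllability of the models}
\begin{thm}\label{control}
In an admissible model, every point of $\g/\R Z$ is reached by a regular
control.
\end{thm}

We first treat homogeneous systems, and reduce to them in section \ref{reduce}.

\subsection{Homogeneous systems and obstructions}
A system (\ref{sys}) is \emph{homogeneous} if $\n=\bigoplus\n_{e,i}$ is a
bigraded Lie algebra, with all $X_l\in\n_{1,1}$ and
$D\n_{e,i}\subset\n_{e,i+1}$. We call $e$ the \emph{degree}, $i$ the
\emph{weight} and $i/e\geq1$ the \emph{slope}. The same words apply to
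bihomogeneous polynomials. Let $\delta_{\alpha,\tau}$ multiply $\n_{e,i}$ by
$\alpha^e\tau^i$. It sends $x_u(t)$ to the point reached at time $\tau t$ by the
control $\alpha u(\cdot/\tau)$. The trajectory of $u$ starting from $g$ is
$\theta_t(g)x_u(t)$. Since $0$ is an equilibrium, $\Acc(T)$ increases with $T$.

Let $G_{>\sigma}$, $G_{\geq\sigma}$, $G_\sigma$, $G_{<\sigma}$ be the sums of
the components with the indicated slopes. They are subgroups, and $G_{>\sigma}$
is normal in $G_{\geq\sigma}$. The product
$G_{>\sigma}\times G_\sigma\times G_{<\sigma}\to G$ is a polynomial bijection
with polynomial inverse. Moreover $\theta_t(g)\in G_{>\sigma}\,g$ for
$g\in G_{\geq\sigma}$.

By strong accessibility \cite{SJ} and Sard's theorem, regular controls exist on
every interval. The product of a dense set and a nonempty open set is $G$.
Hence, if some $\Acc(T)$ is dense, then every point is reached at every positive
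time by a regular control. We then call the system \emph{controllable}.

\begin{defi}
A polynomial $P(t,x)$ is a \emph{rate} if $P=(\partial_t+f_0)\Phi$ for a
polynomial $\Phi(t,x)$ with $f_1\Phi=\dots=f_m\Phi=0$. An \emph{obstruction} is
a nonnegative rate of positive degree in $x$.
\end{defi}

The integral of a rate along a trajectory depends only on the end-points and the
end-times. Rates form a vector space which is stable under $\partial_t$ and
under dilations of $(t,x)$, hence under taking homogeneous components. If $P$ is
a rate, so is $P(t,\theta_t(g)x)$ for each $g\in G$.

\begin{lem}\label{obstruction}
A homogeneous system which is not controllable has an obstruction whose degree
is at most the step of $\n$.
\end{lem}

\begin{proof}
Obstructions lift from quotients by bigraded $D$-invariant ideals. So we may
assume that all proper quotients of this kind are controllable. Let $(d,j)$ be
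the largest bidegree in lexicographic order. Then $d\geq2$ by Kalman's
criterion, and $\mathfrak z=\n_{d,j}$ is central and killed by $D$.

The set $\mathcal S=\bigcap_{T>0}\overline{\Acc(T)}$ is a closed semigroup,
stable under dilations. Using the dilations which fix $\mathfrak z$, we see that
$\mathfrak z\cap\overline{\Acc(T)}=\mathfrak z\cap\mathcal S$ for every $T$.
This convex cone is not $\mathfrak z$, for otherwise $\Acc(2)$ would be dense.
So it lies in a half-space $\{\xi\geq0\}$ of $\mathfrak z$. The quotient by
$\ker\xi$ is not controllable, hence $\mathfrak z=\R z$ with $\xi(z)=1$. Extend
$\xi$ by zero on the other components, and put $s=j/d$.

Let $U\in\n_{e,i}$. Some point $U+cz$ is in $\Acc(1)$. By dilation,
$U+c\tau^{j-di/e}z$ is in $\Acc(\tau)$. If $i/e<s$ we get $U\in\mathcal S$; thus
$G_{<s}\subset\mathcal S$. If $i/e=s$ we get $U+cz\in\mathcal S$. Suppose
$[U,U']=-z$ for bihomogeneous $U,U'$ of slope $s$. The commutator of $MU$ and
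$MU'$ would give $-M^2z+O(M)z\in\mathcal S$ for large integers $M$, which is
impossible. So $\xi$ is a homomorphism on $G_{\geq s}$. Also $s>1$, since
otherwise $z$ would be a combination of brackets of the $X_l$.

Define $\Phi(gg')=\xi(g)$ for $g\in G_{\geq s}$, $g'\in G_{<s}$. Then
$f_l\Phi=0$ for $l\geq1$, and $P=f_0\Phi$ satisfies $P(gg')=P(g')$. The
polynomial $P$ is homogeneous of degree $d$. It is nonzero, for otherwise $\Phi$
would vanish on $\Acc(1)$, which has interior points.

It remains to show that $P(g')\geq0$. Write $\theta_\tau(g')=g_\tau g'_\tau$ in
the same way. Since $G_{<s}\subset\mathcal S$, we have
$g_\tau\in\overline{\Acc(2\tau)}$. Moreover $g_\tau=O(\tau)$ and
$\xi(g_\tau)=\tau P(g')+O(\tau^2)$. Modulo $z$, the point $\theta_1(g_\tau)$ has
components of degree at most $d-1$ only. In $G/\R z$, a neighbourhood of $0$ is
reached with bounded controls. By dilation, a control of norm
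$O(\tau^{1/(d-1)})$ reaches at time 1 a point $y\in-\theta_1(g_\tau)+\R z$, and
$\xi(y)=O(\tau^{d/(d-1)})$. Therefore
$$\theta_1(g_\tau)y=(\tau P(g')+o(\tau))z$$
belongs to $\overline{\Acc(2)}$, and $P(g')\geq0$.
\end{proof}

\subsection{Obstructions of least degree}
Assume that obstructions exist, and let $d$ be their least degree. From an
obstruction of degree $d$, take the component of degree $d$, then its leading
coefficient in $t$, then the component of lowest weight. We obtain a
bihomogeneous obstruction $P(x)$ of degree $d$. For any such $P$, set
$$K=\{g\in G: P(\theta_tg)=0\text{ for all }t\}.$$
If $g\in K$, the component of lowest degree in $x$ of $P(\theta_t(g)x)$ is an
obstruction. So it has degree $d$, and
\begin{equation}\label{invariance}
P(\theta_t(g)x)=P(x)\qquad\text{for all }t,x.
\end{equation}
Conversely, (\ref{invariance}) implies $g\in K$. Hence $K$ is a closed subgroup,
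stable under $\theta_t$ and under dilations. It is thus a proper bigraded
subalgebra.

Choose a bigraded complement of $K$. Write $g=g_0y$ with $g_0\in K$ and $y$ in
the complement, and put $|g|_K=\sum|y_{e,i}|^{1/e}$. Every trajectory $x$ on
$[0,1]$, with control $u$ and any initial point, satisfies
\begin{equation}\label{obs}
|x(0)|_K\leq C\|u\|+C\Big(\int_0^1P(x(t))\,dt\Big)^{1/d}.
\end{equation}
Indeed, by (\ref{invariance}) and homogeneity we may take $x(0)=y$ with
$|y|_K=1$. If the right-hand side could tend to $0$, a limit of such points $y$
would belong to $K$.

\begin{lem}\label{square}
One can choose $P=|h|^2$, where $h:G\to\R^\kappa$ is bihomogeneous of degree
$e=d/2$ and of some slope $\sigma$, maps $G_\sigma$ onto $\R^\kappa$, and
satisfies
\begin{equation}\label{additive}
h(\theta_t(g)x)=h(g)+h(x)\qquad(g\in G_{\geq\sigma},\ x\in G).
\end{equation}
\end{lem}

\begin{proof}
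Start from any $P$ as above. Let $\sigma$ be the largest slope with
$G_\sigma\not\subset K$. Then $P$ is left-invariant under $G_{>\sigma}$. So for
$g\in G_\sigma$ the function $P(gx)=P(\theta_t(g)x)$ is a rate, and $P(g)\neq0$
if $g\notin K$. It follows that $P$ has slope $\sigma$. Hence $P(x)$ depends
only on the factor of $x$ in $G_\sigma$. We now work in this group.

Let $e$ be the least degree of a left-invariant field of $G_\sigma$ which does
not kill $P$. Let $(Y_a)$ be a basis of the fields of degree $e$. Consider the
operators $L=\sum A_{ab}Y_aY_b+W$, with $A$ symmetric and $W$ a left-invariant
field of degree $2e$.

We claim that $LP\neq0$ if $A$ is positive definite. Suppose $LP=0$, and let $H$
be the subgroup generated by the $Y_a$ and $W$. For some $g$, the polynomial
$P(g\,\cdot)$ is not constant on $H$. Its component $P_0$ of highest degree
satisfies $P_0\geq0$, $P_0(0)=0$ and $LP_0=0$. By Bony's maximum principle
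\cite{Bo}, the zero set of $P_0$ is stable under the forward flows of $\pm Y_a$
and $W$. The set reached from $0$ by these flows has interior points in $H$. So
$P_0=0$, a contradiction.

By the Hahn--Banach theorem, there is a nonzero linear form in $(A,W)$ which
vanishes when $LP=0$ and is nonnegative when $A$ is positive definite. It can be
written as a finite sum $\sum c_l(LP)(g_l)$. The rate
$\tilde P=\sum c_lP(g_l\,\cdot)$ then satisfies $W\tilde P(0)=0$ for all $W$.
Moreover $q(Y)=Y^2\tilde P(0)$ is a nonzero nonnegative quadratic form on the
fields of degree $e$.

The function $\tilde P$ is right-invariant under the subgroup $H'$ generated by
the fields of degree less than $e$. Write $x=yx'$, with $x'\in H'$ and $y$ in a
graded complement of $H'$. All components of $y$ have degree at least $e$. So
the component of degree $2e$ of $\tilde P$ is $\frac12q(y_e)$. This is an
obstruction, and hence $2e=d$. The map $x\mapsto y_e$ is a homomorphism, because
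all brackets of degree $e$ lie in $H'$. It remains to write $\frac12q$ as a sum
of squares of independent linear forms.
\end{proof}

\subsection{Admissible systems have no obstruction}
We keep $P=|h|^2$ and its subgroup $K$. Define the \emph{energy} of a control on
$[0,T]$ by
$$\mathcal E(u)=\tfrac12\|u\|^2+\int_0^TP(x_u(t))\,dt.$$
Since $P$ is a rate, the cost and the energy differ by a function of the
end-point. Conditions (Vol) and (Def) refer here to $\Sigma_{1,1}$. By dilation
they hold on all intervals $[0,T]$, uniformly in $T$.

\begin{lem}\label{novol}
A homogeneous system satisfying \emph{(Vol)} has no obstruction.
\end{lem}

\begin{proof}
Suppose it has one. For $T\geq4$, let $A(c)$ be the open set reached at time $T$
by regular controls of energy less than $c$, and let $V(c)$ be its volume. We
show that there is a $\delta>0$, independent of $T$, such that
\begin{equation}\label{double}
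V(c+1)\geq2V(c)\qquad\text{for }1\leq c\leq\delta T.
\end{equation}
This is absurd, since $V(1)$ is bounded below and $V(\delta T)$ grows at most
polynomially in $T$.

Apply (Vol) to a compact subset of $A(c)$ of volume at least $V(c)/2$, lifted to
the energy level $c$. We get a measure of at least this mass on
$\{\mathcal E\leq c\}$. Let $\mathcal E_t$ be the energy spent on $[t,t+1]$. By
Fubini's theorem, its mean is at most $4\delta$ for some $t\in[T/2,T-1]$. So
$\mathcal E_t\leq8\delta$ on at least half of the mass. Hence the compact set
$$Y=\{x_u(t):\mathcal E(u)\leq c,\ \mathcal E_t(u)\leq8\delta\}$$
has volume at least $V(c)/4\Gamma$. By (\ref{obs}), $|y|_K$ is uniformly small
on $Y$ when $\delta$ is small.

Fix regular controls $u_1,\dots,u_M$ on $[0,1]$, with $M\geq8\Gamma$, of energy
less than 1, such that the numbers $P(x_{u_l}(1))$ are distinct. By
(\ref{invariance}), if $\delta$ is small, then $P(\theta_s(y)x_{u_l}(s))$ is
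close to $P(x_{u_l}(s))$, uniformly in $y\in Y$ and $s\in[0,1]$. So the $M$ sets
$\theta_1(Y)x_{u_l}(1)$ are disjoint. They lie in $A(c+1)$: wait at $0$, go to
$y$, then apply $u_l$. Each has the volume of $Y$, which proves (\ref{double}).
\end{proof}

\begin{lem}\label{nodef}
A homogeneous system satisfying \emph{(Def)} has no obstruction.
\end{lem}

\begin{proof}
The function $S$ is definable. The trajectories which are the only minimizer for
their end-point $(T,x)$ form a definable family. Indeed the position at time $t$
is the only $y$ with
$$S(t,y)+S(T-t,\theta_{T-t}(y)^{-1}x)=S(T,x).$$
Suppose that there is an obstruction.

\paragraph{First case: $e=1$.} Then $h$ is linear and $\sigma$ is an integer.
Along trajectories, $h(x_u)^{(\sigma)}=Mu$ for a matrix $M\neq0$, and the lower
derivatives are linear functions of the state. Let $M^*My=\beta y$, with
$\beta>0$ and $y\neq0$. Let $\varphi\neq0$ solve
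$$\varphi^{(2\sigma)}=2(-1)^{\sigma+1}\beta\varphi,\qquad
\varphi(0)=\dots=\varphi^{(\sigma-1)}(0)=0.$$
For $u=\varphi^{(\sigma)}y$ we have $h(x_u)=\varphi My$. Integrating by parts,
we see that $u$ is a critical point of the strictly convex function
$\mathcal E$, among the controls with the same values of $h(x_u)^{(i)}(T)$ for
$i<\sigma$. So for every $T$ it is the only minimizer for its end-point. Letting
$T\to\infty$, the graph of $\varphi$ on $[0,\infty)$ is definable, as a limit
set. A suitable differential operator with constant coefficients turns $\varphi$
into a nonzero function $\exp(at)\cos(bt+c)$ with $(a,b)\neq(0,0)$. Such a
function is not definable.

\paragraph{Second case: $e\geq2$.} We show that minimizers must oscillate too
much. Let $U\in\n_{1,i}$. If $i\geq\sigma$, then $h$ is both additive and
homogeneous of degree $e$ on $\R U$. So $h(U)=0$, and $U\in K$ by
(\ref{additive}). If $i<\sigma$, then $h(U)=0$ because the slopes differ. So
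$U\in K$ if in addition $DU=0$.

Let $i$ be the largest weight with $\n_{1,i}\not\subset K$. It exists because
$K\neq G$, and $i<\sigma$. Take a linear form $\ell\neq0$ on $\n_{1,i}$ which
kills $K\cap\n_{1,i}$. It kills $\ker D$, so $\ell=-\tilde\ell D$ for a form
$\tilde\ell$ on $\n_{1,i+1}\subset K$. Extend both forms by zero. They are
homomorphisms of $G$, and $\frac d{dt}\tilde\ell(x)=\ell(x)$ along trajectories.

The ideal of elements of degree greater than $e$ lies in $K$. The quotient by
this ideal is controllable, by Lemma \ref{obstruction} and because $e<d$. So
some control on $[0,1]$ reaches a point of $K$ where $\tilde\ell=1$. For an
integer $T$, repeat this control $T-1$ times, then apply a fixed regular control
for a unit of time. By (\ref{invariance}), the energy is $O(T)$ and the final
value of $\tilde\ell$ is $T+O(1)$. A neighbourhood of the end-point is reached
with the same estimates. Choose in it a point of differentiability of
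$S(T,\cdot)$. Its minimizer $(x,u)$ is unique by Remark \ref{unique}, and
\begin{equation}\label{long}
\|u\|^2+\|h(x)\|^2=O(T),\qquad\int_0^T\ell(x)=T+O(1).
\end{equation}

Cut $[0,T]$ into intervals $I$ of length $\tau$, with $1/\tau$ an integer. Put
$\omega_I=\min_c\|h(x)-c\|_{L^2(I)}$. Multiplying $x$ on the left by
$\theta_t(g)$, with $g\in G_\sigma$, adds an arbitrary constant to $h(x)$ and
does not change $\ell(x)$. On a unit interval,
$\sup|\ell(x)|\leq C(|x(0)|_K+\|u\|)$. So (\ref{obs}), after dilation, gives
$$\sup_I|\ell(x)|\leq C\tau^{i-1/2}\|u\|_{L^2(I)}+C_\tau\,\omega_I^{1/e}.$$
The components of $h(x)$ have a number of intervals of monotonicity which is
bounded independently of $T$. Where a component is monotone on two adjacent
intervals $I$, its value at the junction lies between its two means, so is
$O(\sqrt{T/\tau})$. Its oscillations on the inner intervals $I$ of a monotone
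stretch therefore add up to $O(\sqrt{T/\tau})$. On the remaining intervals,
whose number is bounded, $\omega_I=O(\sqrt T)$. Thus
$\sum\omega_I\leq C_\tau\sqrt T$. By H\"older's inequality,
$$\int_0^T|\ell(x)|\leq C\tau^iT+C_\tau T^{1-\frac1{2e}}.$$
For $\tau$ small and then $T$ large, this contradicts (\ref{long}).
\end{proof}

\subsection{Reduction to the homogeneous case}\label{reduce}
\begin{proof}[Proof of Theorem \ref{control}]
Identify $\n=\g/\R Z$ with $\ker p$. Let $F_{e,i}(t)$ be the sum of $\n^{e+1}$
and of the span of the brackets of $e$ vectors $\bar B^{(i_l-1)}(t)y_l$ with
$i_1+\dots+i_e\leq i$. For large $i$ it equals $\n^e$. Choose $t_0\in(0,1)$ near
which all these spaces have constant dimension. Let $\n_{e,i}$ be a complement
of $F_{e,i-1}(t_0)$ in $F_{e,i}(t_0)$.

The sum of the quotients $F_{e,i}(t_0)/F_{e,i-1}(t_0)\simeq\n_{e,i}$ is a
bigraded Lie algebra. The derivative of a section of $F_{e,i}$ is a section of
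$F_{e,i+1}$. Its value at $t_0$ lies in $F_{e,i}(t_0)$ if the section vanishes
there. So differentiation induces a derivation $D$ of bidegree $(0,1)$. Together
with the classes $X_l$ of the columns of $\bar B(t_0)$, this defines a
homogeneous system $\Sigma'$.

Let $\tau\to0$ and $\alpha=\exp(1/\tau)$. Rescale $\Sigma$ with
$J=[t_0,t_0+\tau]$ and $\eta=\alpha\sqrt\tau$. As a basis take fixed bases of
the $\n_{e,i}$, multiplied by $\alpha^e\tau^i$, together with $\eta^2Z$. Terms
of higher degree disappear, because $\alpha$ dominates all powers of $1/\tau$.
Terms of the same degree and lower weight disappear because $\tau\to0$. The
$Z$-components of the brackets are $O(\tau)$, because $p(\g^3)=0$. The map
$\alpha\tau B(t_0+\tau s)$ tends to $y\mapsto\exp(sD)\sum y_lX_l$. Finally, the
inequality defining a model gives equi-coercivity. So these systems converge to
$\Sigma'$.

By Lemma \ref{stable}, $\Sigma'$ is admissible. By Lemmas \ref{obstruction},
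\ref{novol} and \ref{nodef}, it is controllable. In particular a regular control
reaches $0$. By the implicit function theorem, the rescaled systems reach a
fixed neighbourhood of $0$, in the new coordinates, by regular controls. Since
$\alpha^e\tau^i\to\infty$, these neighbourhoods exhaust $\n$.
\end{proof}

We shall use the theorem in the following form.

\begin{cor}\label{correct}
Let $\Sigma$ be admissible, and let $p$, $J_k$, $\eta_k$ be as in Proposition
\ref{blowup}. Suppose that $\xi_k\in\g/\R Z$ tends to $0$ in the new bases. Then
there are regular controls $w'_k$ on $J_k$ with
$$\bar E(w'_k)=\xi_k,\qquad\|w'_k\|=O(\eta_k),\qquad p(E(w'_k))=O(\eta_k^2).$$
This applies to $\xi_k=\pm\bar E(w_k)$ whenever the $L^1$ norm of $\bar Bw_k$,
measured in the new bases, tends to $0$.
\end{cor}

\begin{proof}
The limit model is admissible, so it has a regular control ending at $0$ modulo
$Z$. Apply the implicit function theorem at this control. The last assertion
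follows from (\ref{exp}), since the new structure constants are bounded.
\end{proof}

\section{Role of abnormal minimizers}
\subsection{Absence of strictly abnormal minimizers}
\begin{thm}\label{normal}
Every minimizer of an admissible system is normal.
\end{thm}

We need three lemmas. The first adapts \cite{Su} to affine systems.

\begin{lem}\label{sussmann}
Let $F_0,\dots,F_m$ be analytic vector fields on a manifold with an analytic
time function $t$, so that $F_0t=1$ and $F_it=0$ for $i\geq1$. Let $L(x,v)$ be
analytic, and of degree two in $v$ with positive definite quadratic part.
Suppose that a trajectory of $\dot x=F_0+\sum v_iF_i$ minimizes $\int L$ among
the trajectories with $L^2$ controls and the same ends. Then its control is
analytic on some open interval.
\end{lem}

\begin{proof}
We use induction on $m$, the case $m=0$ being empty. Suppose $v$ is nowhere
analytic. Let $Y$ be a connected analytic submanifold of least dimension which
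contains a subarc. By stratification and Baire's theorem, no proper analytic
subset of $Y$ contains a subarc.

We claim that all $F_i$ are tangent to $Y$. Consider the ranks of
$(F_1,\dots,F_m)$ and of $(F_0,\dots,F_m)$ modulo $TY$. Near some point of the
arc, both take their maximal value on $Y$. They are equal there, say to $r$,
because the arc lies in $Y$. Near this point, the controls tangent to $Y$ are
$v=\alpha(x)+\beta(x)v'$, with $v'\in\R^{m-r}$, $\alpha,\beta$ analytic and
$\beta$ injective. If $r>0$, the induction hypothesis makes $v'$ analytic on an
interval, hence also $x$ and $v$. So $r=0$.

We restrict the system to $Y$. By Nagano's theorem and the minimality of $Y$,
the Lie algebra of the $F_i$ spans $TY$ along the arc. So the ideal generated by
$F_1,\dots,F_m$ spans $\ker dt$. A normal multiplier would make $v$ analytic.
Hence there is an adjoint vector $p$, nonzero on $\ker dt$, with
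$\langle p,F_i\rangle=0$ for $i\geq1$.

The arc $(x,p)$ is a minimizer for the system of the Hamiltonian lifts of the
$F_i$ to $T^*Y$, with the same cost. The argument above applies to it. So a
subarc lies in a submanifold to which all the lifts are tangent, and on which
the functions $\langle p,F_i\rangle$, $i\geq1$, vanish. Taking Poisson brackets,
$p$ kills the ideal. This is a contradiction.
\end{proof}

\begin{lem}\label{analytic}
An analytic minimizer of an admissible system is normal.
\end{lem}

\begin{proof}
After recentring, the minimizer is $0$. Suppose it is not normal, so that $Z$
lies in the span $I$ of all vectors $B(t)y$. Let $I_i(t)$ be the span of the
$B^{(l)}(t)y$ with $l\leq i$, and let $I_{-1}=0$. Choose $t_0\in(0,1)$ near
which each of the spaces $I_i(t)$ and $I_i(t)+\R Z$ has constant dimension. Let
$a$ be the least integer with $Z\in I_a(t_0)$, and choose $\nu\geq a$ with
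$I_\nu(t_0)=I$. Near $t_0$ we have $Z=\sum_{i\leq a}B^{(i)}(t)y_i(t)$, with
$y_i$ analytic. Put $y=y_a(t_0)$. Differentiating this relation gives
\begin{equation}\label{drop}
B^{(i)}(t_0)y\in I_{i-1}(t_0)+\R Z\qquad\text{for all }i\geq a.
\end{equation}
Choose $p$ with $p(Z)=1$ and $p(I_{a-1}(t_0))=0$. Then $pB(t)=O(|t-t_0|^a)$ and
$p(B^{(a)}(t_0)y)=1$.

Let $\eps\to0$, and set
$$\tau=\eps^{a+\nu+1},\qquad\gamma=\eps^{2a+\frac12},\qquad
J=[t_0,t_0+\eps\tau],\qquad\eta=(\eps\tau)^{a+\frac12}.$$
Let $w$ be the constant control $(-1)^{a+1}\gamma\tau^ay$ on $[t_0-\tau,t_0]$.
By (\ref{exp}),
$$p(E(w))\sim-\frac{\gamma\tau^{2a+1}}{(a+1)!}
=-\frac{\eps^{-1/2}\eta^2}{(a+1)!}.$$

Proposition \ref{blowup} applies to $p$, $J$, $\eta$. In the new bases, a unit
vector of $I_i(t_0)$ has size $O((\eps\tau)^{-a-1-i})$. Expand $B(t)y$ at $t_0$
up to order $\nu$, and count the remainder, which lies in $I_\nu(t_0)$, as a
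term of order $\nu+1$. We measure the contributions to the $L^1$ norm of
$\bar Bw$ in the new bases. A term of order $i<a$ contributes
$O(\gamma\eps^{-a-1-i})=O(\sqrt\eps)$. By (\ref{drop}), a term of order
$i\geq a$ contributes $O(\gamma\tau\eps^{-a-i})=O(\gamma)$.

Corollary \ref{correct} now gives $w'$ on $J$ with $\bar E(w')=-\bar E(w)$ and
$p(E(w'))=O(\eta^2)$. Then $E(w+w')=E(w)+E(w')$ is a negative multiple of $Z$.
So $0$ is not minimizing.
\end{proof}

\begin{lem}\label{branch}
A minimizer of an admissible system which is normal on some interval is normal
on $[0,1]$.
\end{lem}

\begin{proof}
Let $v$ be normal on $[t_0,t_1]$, with $t_0<t_1<1$. We show that it is normal,
with the same covector, slightly beyond $t_1$. The left end is treated in the
same way. The normal control continues analytically past $t_1$. Restricting the
system and recentring at this continuation, we may assume that $pB=0$, that
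$p(Z)=1$, and that $v=0$ on a fixed short interval $J$ ending at $t_1$.

Let $w$ be the restriction of $v$ to $[t_1,t_1+\tau]$, and suppose that $w\neq0$
for all $\tau>0$. Let $\tau\to0$ and $\eta=\tau^{1/4}\|w\|$. By (\ref{slack}),
$p(E(w))\geq\frac14\|w\|^2$. Apply Proposition \ref{blowup} to $J$ and $\eta$.
By analyticity, the vectors $B(t)y$ with $t\in J$ span all the others. So
$B(t)=O(1/\eta)$ in the new bases, uniformly in $t$. Hence $\bar Bw$ has $L^1$
norm $O(\tau^{1/4})$. Corollary \ref{correct} gives $w'$ on $J$ with
$\bar E(w')=\bar E(w)$ and $p(E(w'))=O(\sqrt\tau\|w\|^2)$. Replacing $w$ by $w'$
improves $v$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
A minimizer is analytic on some compact subinterval by Lemma \ref{sussmann}. It
is normal there by Lemma \ref{analytic}, and everywhere by Lemma \ref{branch}.
\end{proof}

\begin{cor}\label{strong}
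In an admissible system, each minimizer is a strong limit of regular controls
with the same end-point modulo $Z$. If an admissible family $\Sigma_k$ converges
to $\Sigma$, then any bounded family of minimizers $v_k$ converges strongly to a
minimizer of $\Sigma$.
\end{cor}

\begin{proof}
For the first assertion, recentre at the minimizer, which is normal, and apply
Corollary \ref{correct} with $\xi_k=0$.

For the second, let $v$ be the weak limit. Then $\lim E_k(v_k)=E(v)+cZ$, where
$2c=\lim\|v_k\|^2-\|v\|^2\geq0$. Let $w$ be a minimizer of $\Sigma$ with
$E(w)\preceq E(v)$, and let $w'$ be a regular control close to $w$ with
$\bar E(w')=\bar E(v)$. In $\Sigma_k$, the point $\bar E_k(v_k)$ is reached by
controls which tend to $w'$. Hence $E(v)+cZ\preceq E(w')$. Letting $w'\to w$, we
get $c=0$ and $E(v)=E(w)$.
\end{proof}

\subsection{Compactness of minimizers}
\begin{defi}
A family of controls $v_k$ of $\Sigma_k$ is \emph{uniformly normal} on $J$ if it
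is tame on $J$, each $v_k$ is normal on $J$ with some covector $p_k$, and there
is a $C$ such that, for $s,t\in J$ and unit vectors $y,y'$:
\begin{itemize}
\item[(a)] $|p_k([B_k^{v_k}(s)y,B_k^{v_k}(t)y'])|\leq C$;
\item[(b)] $B_k^{v_k}(t)y=\int_JB_k^{v_k}w$ for some $w$ with $\|w\|\leq C$.
\end{itemize}
\end{defi}

No bound on $p_k$ is required, and no basis is involved. Tame normal controls of
a tame family, with bounded covectors, are uniformly normal; (b) follows from
Lemma \ref{division} by duality. Recentring at $u_k$ replaces $v_k$ by
$v_k-u_k$, and does not change $B_k^{v_k}$. Rescaling on a fixed interval
multiplies $B_k^{v_k}$ by a constant times $\eta_k$, and $p_k$ by $\eta_k^{-2}$,
up to an inner automorphism. So (a) and (b) are invariant under both operations.

\begin{thm}\label{tower}
Let $(\Sigma_k)$ be tame, admissible and convergent, and let $v_k$ be a bounded
family of minimizers. Then each $t_0\in[0,1]$ has a neighbourhood in $[0,1]$ on
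which $(v_k)$ is uniformly normal.
\end{thm}

\begin{proof}
By Corollary \ref{strong} and Theorem \ref{normal}, $v_k$ converges strongly to
a normal minimizer $v$ of the limit $\Sigma$. Let $r\leq n$ be its \emph{rank},
that is, the dimension of the span of the vectors $\bar B^v(t)y$. We argue by
descending induction on $r$, for all families at once.

Recentring at $v$, we may assume that $v=0$ and that $pB=0$, with $p(Z)=1$.
Choose a linear map $\pi:\R^{n+1}\to\R^r$ which kills $Z$ and is bijective on
the span of the $B(t)y$. Let $J=[a,a+\tau]$ be a small neighbourhood of $t_0$ in
$[0,1]$.

\paragraph{Approximation by normal controls.} For small $\lambda\in(\R^r)^*$,
let $u=u_{k,\lambda}$ be the normal control of $\Sigma_k$ defined by
$$\langle u(t),y\rangle=-(p+\lambda\pi)\big(\Ad_{g_u(a)^{-1}g_u(t)}B_k(t)y\big).$$
For the limit system and $\lambda=0$, it is zero. So it exists on $[0,1]$, and is
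analytic in $t$, $\lambda$ and the parameters. We want to solve
\begin{equation}\label{match}
\pi\big(E_k^u((v_k-u)1_J)\big)=0.
\end{equation}
The left-hand side converges in $C^1$, as a function of $\lambda$, to a map
which vanishes at $0$. The derivative of this map at $0$ sends $\lambda$ to
$-\pi\int_JBw$, where
$$w+\mathcal Kw=-(\pi B)^*\lambda,\qquad
\langle\mathcal Kw(t),y\rangle=p\Big(\Big[\int_a^tBw,\ B(t)y\Big]\Big).$$
If $\tau$ is small, $\mathcal K$ has norm at most $\frac12$ on $L^2(J)$. Then
$-\lambda\pi\int_JBw=\langle w+\mathcal Kw,w\rangle>0$ for $\lambda\neq0$. So
the derivative is invertible, and (\ref{match}) has a solution $\lambda_k\to0$.
The controls $u_k=u_{k,\lambda_k}$ are tame, tend to $0$, and have covectors
$p_k\to p$.

Put $\eta_k=\|v_k-u_k\|_{L^2(J)}$. If $\eta_k=0$ for almost all $k$, we are
done. Otherwise apply Proposition \ref{blowup} to $\Sigma_k^{u_k}$, $p_k$, $J$
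and $\eta_k$. Its threshold $\tau_0$ does not depend on $J$, because $u_k\to0$.
We get a tame admissible family which converges to a model $\Sigma'$, with
covector $p'$. The controls $(v_k-u_k)1_J$ become minimizers $w_k$ of norm 1.
They converge to a normal minimizer $w$ of $\Sigma'$, with $\|w\|=1$.

\paragraph{The rank increases.} The new basis vectors are $O(\eta_k)$, and their
brackets are $O(\eta_k^2)$. So $\pi/\eta_k$ converges to a linear map
$\pi':\g'\to\R^r$ which kills $Z$ and $[\g',\g']$. Hence
$$\pi'B'^{\,w}(s)=\pi'B'(s)=\sqrt\tau\,\pi B(a+\tau s).$$
The images of these maps span $\R^r$, so $w$ has rank at least $r$.

Suppose that its rank is $r$. Then $\pi'$ is injective on the span of the
$\bar B'^{\,w}(s)y$. Let $\xi=\int B'^{\,w}w$. By (\ref{match}),
$\pi'(\xi)=\pi'(E'(w))=0$, so $\xi\in\R Z$. Since $w$ is normal, $\xi=0$. By
(\ref{recentre}), the derivative of $c\mapsto E'(cw)$ vanishes at $c=1$. But
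$p'B'=0$ and $p'(\g'^3)=0$, so $p'(E'(cw))=c^2p'(E'(w))$. Moreover
$p'(E'(w))\geq\frac14$ by (\ref{slack}). This is a contradiction.

So $w$ has rank greater than $r$. This is impossible if $r=n$, which starts the
induction. If $r<n$, the induction hypothesis makes $(w_k)$ uniformly normal
near $(t_0-a)/\tau$. Undoing the rescaling and the recentring, $(v_k)$ is
uniformly normal near $t_0$.
\end{proof}

\section{Properties of the value function and of the spheres}
\subsection{Characterization of subanalyticity}
\begin{thm}\label{main}
Consider the system (\ref{sys}) on a simply connected nilpotent group, where $D$
is a nilpotent derivation and the $D^jX_i$ generate $\n$. The following are
equivalent.
\begin{itemize}
\item[(i)] The function $(T,x)\mapsto S(T,x)$ is globally subanalytic on
$(0,\infty)\times G$.
\item[(ii)] It is definable in a polynomially bounded o-minimal expansion of
$\R_{\rm an}$.
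\item[(iii)] The system has the measure contraction property.
\end{itemize}
If they hold, then $S(T,\cdot)$ is finite and continuous on $G$, and every
minimizer is normal. Moreover there is a $C$ such that every minimizer $u$ on any
$[0,T]$ satisfies
\begin{equation}\label{cauchy}
\sup|u^{(j)}|\leq C^{j+1}j!\,T^{-j-1/2}\|u\|\qquad(j\geq0).
\end{equation}
\end{thm}

\begin{proof}
Clearly (i) implies (ii). We assume (ii) or (iii), and prove all the other
statements. The systems $\Sigma_{T,\eta}$ are models and form an admissible
family. So $S$ is finite by Theorem \ref{control}, and minimizers are normal by
Theorem \ref{normal}. The function $S(T,\cdot)$ is lower semicontinuous by weak
compactness, and upper semicontinuous by Corollary \ref{strong}.

\paragraph{Subanalyticity.} Let $\mathcal I$ be the set of pairs $k=(T,u)$,
where $u\neq0$ is a minimizer on $[0,T]$. The control
$v_k(s)=\sqrt T\,u(Ts)/\|u\|$ is a minimizer of norm 1 of $\Sigma_{T,\|u\|}$.
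Take any ultrafilter on $\mathcal I$. By Remark \ref{first}, Theorem \ref{tower}
and the compactness of $[0,1]$, the family $(v_k)$ is uniformly normal on each
interval of a finite subdivision. So the ultrafilter contains a set
$\mathcal I'$ such that:
\begin{itemize}
\item each $v_k$, $k\in\mathcal I'$, has the form $U(\cdot,a)$, where $a$ lies
in a compact box $Q$ and $U$ is analytic on $J\times Q$ for each closed interval
$J$ of the subdivision;
\item (a) and (b) hold on the last interval, with one constant for all
$k\in\mathcal I'$.
\end{itemize}
Finitely many such sets cover $\mathcal I$. Otherwise their complements would
all belong to one ultrafilter. This proves (\ref{cauchy}).

It also shows that $S(T,x)$ is the minimum of $\frac12\eta^2\|U(\cdot,a)\|^2$
over finitely many maps $U$, and over those $a\in Q$ and $\eta\geq0$ for which
the control $\eta T^{-1/2}U(\cdot/T,a)$ ends at $x$. The end-point of this
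control is a polynomial in $\eta$ and $\sqrt T$, with coefficients analytic on
$Q$. This proves (i).

\paragraph{A bound for the Laplacian.} By (i), $S(T,\cdot)$ is analytic on an
open set $\Omega_T\subset G\setminus\{0\}$ of full measure. By Remark
\ref{unique}, a point $x\in\Omega_T$ has a unique minimizer $u$, which depends
analytically on $x$. So the end-point mapping has a differentiable right
inverse, and $u$ is regular. Being analytic, it has only one covector on any
subinterval.

Work in $\Sigma_{T,\eta}$, with $\eta=\|u\|$ and the normalized control $v$. For
$\xi\in\g$, write $\xi E(v)=g+cZ$ with $g\in\n$, and set
$\psi(\xi)=c-\eta^{-2}S(T,\theta_Tg)$. Then $\psi(0)=0$, and
$\psi(E^v(w))\geq0$ for all $w$. Hence $p=d\psi(0)$ is the covector of $v$, and
it satisfies (a).

Let $Y$ be the $i$-th column of $B^v(1)$, and let $w$ be given by (b). By
(\ref{exp}) and (a), we have $E^v(\eps w)=\eps Y+\eps^2R+O(\eps^3)$ with
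$p(R)\leq C$. Therefore $d^2\psi(0)(Y,Y)\geq-2C$. On the other hand,
$\psi(\eps Y)$ is the sum of an affine function of $\eps$ and of
$-\eta^{-2}S(T,x\cdot\eps\eta\sqrt TX_i)$. So $T\,f_i^2S(T,x)\leq2C$. There is
thus an $N$ such that
\begin{equation}\label{laplace}
\sum_{i=1}^mf_i^2S(T,\cdot)\leq\frac NT\quad\text{on }\Omega_T,\text{ for all }T>0.
\end{equation}

\paragraph{Measure contraction.} Fix $T$. For $x\in\Omega_T$, let $\Psi_t(x)$ be
the position at time $t$ of the minimizer ending at $x$. Its Jacobian
$\mathcal J(t,x)$ is analytic, and $\mathcal J(T,x)=1$. Where
$\Psi_t(x)\in\Omega_t$, the velocity $\partial_t\Psi_t(x)$ is the value of the
field $f_0+\sum(f_iS(t,\cdot))f_i$. The fields $f_0,\dots,f_m$ preserve volume,
so by (\ref{laplace}) this field has divergence at most $N/t$.

Where $\mathcal J\neq0$, the map $\Psi_t$ is open, so the points with
$\Psi_t(x)\in\Omega_t$ are dense. By continuity,
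$\partial_t\log|\mathcal J|\leq N/t$ wherever $\mathcal J\neq0$. Integrating
backwards from $T$ gives $\mathcal J(t,x)\geq(t/T)^N$.

Finally, $\Psi_t$ is injective for $t>0$. Indeed, if $\Psi_t(x)=\Psi_t(x')$,
follow the first minimizer up to time $t$ and the second one afterwards. The
result is a minimizer, hence is analytic, so $x=x'$. We obtain (iii) by taking
for $\mu$ the image of $\vol|_{A\cap\Omega_T}$ under $x\mapsto u$.
\end{proof}

\subsection{Application: spheres of Carnot groups}
\begin{cor}\label{carnot}
For a sub-Riemannian Carnot group, the following are equivalent.
\begin{itemize}
\item[(i)] The unit sphere is subanalytic.
\item[(ii)] The unit sphere is definable in an o-minimal expansion of
$\R_{\rm an}$ which does not define the exponential function.
\item[(iii)] The group, with its Haar measure, satisfies $\mathrm{MCP}(0,N)$ for
some $N$.
\end{itemize}
All three fail if the group has a strictly abnormal minimizer.
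\end{cor}

\begin{proof}
The unit sphere is compact, and the graph of $d(0,\cdot)$ is obtained from it by
the dilations, which are polynomial. So the sphere and $S$ are definable in the
same structures. Apply Theorem \ref{main} and \cite{Mi}.
\end{proof}

Carnot groups with strictly abnormal minimizers exist \cite{GK}. The next
statement was obtained in \cite[Theorems 1.7 and 1.9]{BR} under the assumption
of the minimizing Sard property. We do not need that assumption.

\begin{cor}
If a Carnot group satisfies $\mathrm{MCP}(0,N)$ for some $N$, then each of its
Carnot quotients satisfies $\mathrm{MCP}(0,N')$ for some $N'$. A Carnot group
which has the Engel group as a quotient satisfies no $\mathrm{MCP}(0,N)$.
\end{cor}

\begin{proof}
The unit ball of a quotient is a linear projection of the unit ball. So it is
subanalytic when the latter is, and so is its boundary. The Engel group
satisfies no $\mathrm{MCP}(0,N)$, by \cite[Corollary 1.10]{BR}.
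\end{proof}

\begin{ex}\label{nonlip}
Local Lipschitz continuity of $d$ off the diagonal cannot be added to the list
of Corollary \ref{carnot}. Let $G$ be a Carnot group of step 3 which satisfies
$\mathrm{MCP}(0,N)$; see \cite[Theorem 1.13]{BR}. On $\R\times G$, the squared
distance from the origin to $(s,x)$ is $s^2+d_G(0,x)^2$, so the spheres are
subanalytic. For $z\neq0$ in the third layer, its value at $(1,\eps z)$ is
$1+c|\eps|^{2/3}$, with $c>0$. So the distance is not Lipschitz near $(1,0)$,
and the normal Lagrange multipliers are unbounded there.
\end{ex}

\end{document}
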